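\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\spn}{\mathsf{sp}}
\newcommand{\muavg}{\mu_{\mathsf{avg}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\Chet}{C_{\mathsf{het}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Syn}{\textsf{FedSynQ}}
\newcommand{\Eq}{\textsf{FedAsynQ-EqAvg}}
\newcommand{\Imp}{\textsf{FedAsynQ-ImAvg}}
\newcommand{\so}{\mathsf o}
\newcommand{\sg}{\mathsf g}
\newcommand{\sbad}{\mathsf b}

\title{Federated Q-Learning under Collective Coverage:\\ Tight Sample Complexity and the Limits of Linear Speedup}
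\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated Q-learning, $K$ agents run Q-learning on their own trajectories and a server periodically averages their tables. Let $H$ be the effective horizon, $\muavg$ the smallest entry of the agents' average occupancy distribution, and $\tmix$ their largest mixing time. Woo, Joshi and Chi proved that importance averaging reaches accuracy $\eps$ with $\tO(H^5/(K\muavg\eps^2))$ samples per agent, plus a burn-in cost that grows with $K$. We prove that the same algorithm needs only
\[
\tO\Big(\frac{H^4}{K\muavg\eps^2}+\frac{H\tmix}{K\muavg}+H+\tmix\Big)
\]
samples per agent, for every $K$ and every $\eps\in(0,H]$. One factor $H$ in the first term can be replaced by the span of the optimal value function, and the second term disappears once $K\muavg$ exceeds a logarithm. Equal averaging obeys the same bound with an additional term $H/\muavg$, and pays no heterogeneity factor.

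We also show that each term is necessary up to logarithms, whatever the synchronization schedule and however the learning rates and averaging weights depend on time and visit counts. In particular, the product of horizon and mixing time, which a single agent can avoid, is unavoidable with two agents.
\end{abstract}

\noindent\textbf{Keywords:} federated Q-learning, sample complexity, linear speedup, collective coverage, lower bounds

\section{Introduction}

Gathering experience is often the most expensive part of reinforcement learning (RL). Federated RL spreads this cost over many agents. Each learns from its own interactions with a common environment, and a server combines the results without collecting the data. The aim is a linear speedup, in which each of $K$ agents needs a $1/K$ fraction of the samples that one agent would need.

For Q-learning \citep{watkins}, such a speedup is known to occur even when no agent explores the whole environment. However, the existing guarantees lose a factor of the horizon relative to a single agent, and they deteriorate when $K$ is large. This paper determines which of these losses belong to the algorithm and which to its analysis.

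\subsection{Federated Q-learning: prior art and limitations}

Consider a tabular Markov decision process (MDP) with discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$. Each agent follows its own behavior policy. Write $\muavg$ for the smallest entry of the average of the stationary state-action distributions, and $\tmix$ for the largest mixing time. Improving on \citet{khodadadian}, \citet{woo} showed that federated Q-learning with importance averaging estimates the optimal Q-function to $\ell_\infty$ accuracy $\eps$ with
\begin{equation}\label{eq:old}
\tO\Big(\frac{H^5}{K\muavg\eps^2}+\frac{H\max\{\tmix,H,K\}}{\muavg}\Big)
\end{equation}
samples per agent. For equal averaging, their leading term has an extra heterogeneity factor $\Chet$, which can be as large as $K$. To our knowledge these remain the best guarantees for the two algorithms. The monograph of \citet{chen} records the same fifth power for synchronous sampling. Three questions remain.

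\begin{itemize}
\item \emph{Horizon.} A single agent needs $\tO(H^4/(\muavg\eps^2))$ samples for small $\eps$ \citep{li}. So \eqref{eq:old} certifies a gain only when $K\gtrsim H$. \emph{Does the linear speedup hold at the sharp single-agent rate?}
\item \emph{Burn-in.} The second term of \eqref{eq:old} does not decrease with $K$, and the sum is never below $H^3/(\muavg\eps)$. \emph{How far can additional agents reduce the learning time?}
\item \emph{Averaging weights.} The case for importance averaging rests on a comparison of upper bounds. \emph{What does it provably gain, and could other weights gain more?}
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
\toprule
sampling & algorithm and reference & leading term & other terms\\
\midrule
synchronous & \Syn{} \citep{woo} & $\frac{H^5}{K\eps^2}$ & \\
 & \Syn{} (Theorem~\ref{thm:sync}) & $\frac{H^3B}{K\eps^2}$ & $H$\\
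\midrule
asynchronous & one agent \citep{li} & $\frac{H^4}{\muavg\eps^2}$ & $\frac{H\tmix}{\muavg}$\\
 & equal averaging \citep{woo} & $\frac{\Chet H^5}{K\muavg\eps^2}$ & $\frac{H\tmix\max\{H,K\}}{\muavg^2}$\\
 & importance averaging \citep{woo} & $\frac{H^5}{K\muavg\eps^2}$ & $\frac{H\max\{\tmix,H,K\}}{\muavg}$\\
 & equal averaging (Theorem~\ref{thm:async}) & $\frac{H^3B}{K\muavg\eps^2}$ & $\frac{H\tmix}{K\muavg}+\frac{H}{\muavg}+\tmix$\\
 & importance averaging (Theorem~\ref{thm:async}) & $\frac{H^3B}{K\muavg\eps^2}$ & $\frac{H\tmix}{K\muavg}+H+\tmix$\\
\bottomrule
\end{tabular}
\caption{Iterations sufficient for $\ell_\infty$ error $\eps$, without logarithms. Here $B\le H$ bounds the span of the optimal value function. Theorem~\ref{thm:lower} gives a lower bound for every term in the last two rows, with $B=H$.}
\label{tab}
\end{table}

\subsection{Summary of contributions}

We keep the algorithms of \citet{woo} and change only their tuning. Table~\ref{tab} compares the results.

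\begin{itemize}
\item \emph{Sharp rates with linear speedup.} The factor $H^5$ becomes $H^3B$, where $B\in[1,H]$ is any upper bound on the span of the optimal value function. This holds for synchronous and asynchronous sampling, for all $K$ and all $\eps\in(0,H]$ (Theorems~\ref{thm:sync} and~\ref{thm:async}).
\item \emph{Speedup of the burn-in.} With importance averaging, the sample size decreases at least linearly in $K$ until it reaches order $H+\tmix$. Equal averaging has the same leading term, without $\Chet$, but its speedup ends at $H/\muavg$.
\item \emph{Matching lower bounds.} No choice of count-based learning rates, averaging weights or synchronization times improves the fourth power of $H$, or removes any of the other terms. The floor $H/\muavg$ is real for equal averaging, which separates the two algorithms (Theorem~\ref{thm:lower}).
\item \emph{Guarantees without ergodicity.} The upper bounds follow from a statement about realized visit counts, which allows adaptive behavior policies and idle agents (Theorem~\ref{thm:path}).
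\end{itemize}

\subsection{Related work}

\paragraph{Analysis of single-agent Q-learning.}
\citet{li} proved the $H^4$ upper bound for $\eps\le1$, and a matching lower bound for constant and rescaled linear learning rates. Their hard instance uses tied actions to provoke overestimation \citep{hasselt}, and our first instance borrows that mechanism. \citet{peng} reduced the single-trajectory burn-in to $\tO(\tmix/\muavg)$ under zero initialization. His proof compares the iterates with two deterministic Bellman envelopes, as ours does. Sandwich arguments for Q-learning also appear in \citet{wainwright}.

Our quadratic envelopes encode the total variance argument of \citet{azar}, whose span-dependent form is used by \citet{zurek} and \citet{wang}. The additional work here is to control local steps and averaging weights that depend on the future of all $K$ trajectories, and to prove lower bounds for arbitrary count-based weights.

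\paragraph{Distributed and federated RL.}
\citet{salgia} use variance reduction to obtain the minimax rate $H^3/(K\eps^2)$ with $\tO(H)$ communication rounds when every agent has a generative model. That is a different algorithm, and we do not improve on it in its sampling model. Theorem~\ref{thm:lower} shows that, under collective coverage, reweighting plain Q-learning cannot reach the cubic rate. \citet{jiao} study synchronous federated Q-learning for average rewards, and \citet{wooffline} study the finite-horizon offline problem.

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$ and $\spn(V)=\max_sV(s)-\min_sV(s)$. The symbols $\tO$, $\lesssim$ and $\gtrsim$ hide constants and logarithms.

\section{Model and background}

\paragraph{Discounted MDP.}
The state and action spaces $\cS$ and $\cA$ are finite, and $\gamma\in[0,1)$. A pair $z=(s,a)$ has a deterministic reward $r(z)\in[0,1]$ and a next-state distribution $P_z$. For $V\in\mathbb R^{\cS}$, let $P_zV$ and $\Var_z(V)$ be the mean and variance of $V(s')$ for $s'\sim P_z$. The optimal Q-function and value function take values in $[0,H]$, and are the unique solution of
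\[
Q^\star(z)=r(z)+\gamma P_zV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).
\]

\paragraph{Key parameters.}
Fix a number $B$ with $\max\{1,\spn(V^\star)\}\le B\le H$. The choice $B=H$ is always valid. Given an accuracy $\eps\in(0,H]$, a failure probability $\delta\in(0,1)$ and a number of iterations $T$, put
\begin{equation}\label{eq:params}
L=\log\frac{16K|\cS||\cA|T^2}{\delta},\qquad
J=\Big\lceil2H\log\frac{4H}{\eps}\Big\rceil,\qquad
\kappa=\frac{2^{-15}\eps^2}{H^2BL}.
\end{equation}

\section{Federated synchronous Q-learning: algorithm and theory}

\subsection{Problem setting and algorithm description}

All agents start from a common table $Q_0$. In iteration $t$, agent $k$ obtains a next state $s_t^k(z)\sim P_z$ for each $z$ in a set $\cZ_t^k\subseteq\cS\times\cA$. With $V_t^k(s)=\max_aQ_t^k(s,a)$ and learning rate $\eta\in(0,1]$, it performs the \emph{local update}
\begin{equation}\label{eq:local}
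Q_{t-1/2}^k(z)=\begin{cases}(1-\eta)Q_{t-1}^k(z)+\eta\big(r(z)+\gamma V_{t-1}^k(s_t^k(z))\big),&z\in\cZ_t^k,\\ Q_{t-1}^k(z),&z\notin\cZ_t^k.\end{cases}
\end{equation}
The server performs \emph{periodic averaging} with period $\tau$ and nonnegative weights that sum to one:
\begin{equation}\label{eq:avg}
Q_t^k(z)=\begin{cases}\sum_{k'}\alpha_t^{k'}(z)Q_{t-1/2}^{k'}(z),&\tau\text{ divides }t,\\ Q_{t-1/2}^k(z),&\text{otherwise}.\end{cases}
\end{equation}
Round $l$ consists of the iterations in $((l-1)\tau,l\tau]$. We take $T$ to be a multiple of $\tau$, and the output $Q_T$ is the common final table.

In the synchronous setting, $\cZ_t^k=\cS\times\cA$ and all draws are independent. The algorithm \Syn{} uses $\alpha_t^k(z)=1/K$.

\subsection{Performance guarantee}

All our upper bounds impose the same condition on the period:
\begin{equation}\label{eq:period}
\text{either}\quad\tau=1,\qquad\text{or}\quad\eta\le\frac{H\kappa}{\eps}\ \text{ and }\ \tau\le\min\Big\{\frac1{2\eta},\frac{\kappa}{\eta^2}\Big\}.
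\end{equation}

\begin{theorem}[Finite-time convergence of \Syn]\label{thm:sync}
Let $0\le Q_0\le H$ and $\eta\le\min\{1,K\kappa\}$, and assume \eqref{eq:period}. If $T\ge J(3/\eta+\tau)$, then $\|Q_T-Q^\star\|_\infty\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Linear speedup at the sharp rate.}
Taking $\tau=1$ and $\eta=\min\{1,K\kappa\}$ gives $T=\tO(H^3B/(K\eps^2)+H)$. With $B=H$, the leading term is the tight rate of \citet{li} divided by $K$. Even for $K=1$, it improves the leading term $H^3B^2/\eps^2$ that \citet{wang} give for plain Q-learning.

\paragraph{Communication efficiency.}
If $K\le H/\eps$, the choices $\eta=K\kappa$ and $\tau=\lfloor1/(2K\eta)\rfloor$ give the same order of $T$ with $\tO(KH)$ rounds.

\section{Federated asynchronous Q-learning: algorithm and theory}

\subsection{Problem setting}

The agents generate independent trajectories from arbitrary fixed initial states. Agent $k$ follows a stationary policy $\pi^k$, so that $a_t^k\sim\pi^k(\cdot\mid s_t^k)$ and $s_{t+1}^k\sim P_{(s_t^k,a_t^k)}$. As in \citet{woo}, we assume that each state-action chain is uniformly ergodic. Its stationary distribution $\mu^k$ may have zero entries.

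Let $\tmix$ be the least $t\ge1$ such that, for every agent and every initial pair, the law at time $t$ is within total variation distance $1/4$ of $\mu^k$. We assume \emph{collective coverage}:
\[
\muavg=\min_z\frac1K\sum_{k=1}^K\mu^k(z)>0.
\]
Mixing enters our bound through a decorrelation time $d$ and a window length $w$:
\begin{equation}\label{eq:dw}
d=\tmix\Big\lceil\log_2\frac2{\muavg}\Big\rceil,\qquad
w=\begin{cases}1,&K\muavg\ge16L,\\ d\,\lceil16L/(K\muavg)\rceil,&K\muavg<16L.\end{cases}
\end{equation}

\subsection{Algorithm description}

Run \eqref{eq:local} and \eqref{eq:avg} with $\cZ_t^k=\{(s_{t-1}^k,a_{t-1}^k)\}$ and next state $s_t^k$. Let $n_l^k(z)$ count the updates of $z$ by agent $k$ in round $l$. The two averaging rules, and their \emph{effective learning rates} $\bar\eta$, are
\begin{align*}
\Eq:&\quad\alpha_{l\tau}^k(z)=\frac1K,&\bar\eta&=\eta,\\
\Imp:&\quad\alpha_{l\tau}^k(z)=\frac{(1-\eta)^{-n_l^k(z)}}{\sum_{k'}(1-\eta)^{-n_l^{k'}(z)}},&\bar\eta&=\frac{\eta}{1-\eta}.
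\end{align*}
Importance averaging requires $\eta<1$. Its effective learning rate can be any positive number, whereas that of equal averaging is at most one.

\subsection{Performance guarantees with equal and importance averaging}

\begin{theorem}[Finite-time convergence of \Eq{} and \Imp]\label{thm:async}
Let $0\le Q_0\le H$ and $\bar\eta\le K\kappa$, and assume \eqref{eq:period}. For either algorithm, $\|Q_T-Q^\star\|_\infty\le\eps$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:T}
T\ge d+J\Big(\frac{12}{\bar\eta\muavg}+w+\tau\Big).
\end{equation}
In particular, \Imp{} with $\tau=1$ and $\bar\eta=K\kappa$ needs
\begin{equation}\label{eq:new}
\tO\Big(\frac{H^3B}{K\muavg\eps^2}+\frac{H\tmix}{K\muavg}\mathbf 1\{K\muavg<16L\}+H+\tmix\Big)
\end{equation}
samples per agent. With $\tau=1$ and $\eta=\min\{1,K\kappa\}$, \Eq{} needs at most an additional $\tO(H/\muavg)$. One may always take $B=\min\{H,2d/\muavg\}$.
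\end{theorem}

\paragraph{Linear speedup over the full range.}
Compared with \eqref{eq:old}, the leading term is smaller by a factor $H^2/B\ge H$. The mixing term $H\tmix/\muavg$ is divided by $K$, at the cost of an additive $\tmix$, and no term grows with $K$ beyond logarithms. For fixed $\tmix$ and $\muavg$, the last assertion makes the dependence on $H$ cubic. With $B=H$, the learning rate requires no knowledge of the behavior policies.

\paragraph{The role of importance averaging.}
The factor $\Chet$ is absent for both rules, as is the lower bound on $\tau$ that \citet{woo} require for equal averaging. The two guarantees differ only when $K\kappa>1$, where equal averaging cannot realize the desired effective learning rate.

\paragraph{Communication efficiency.}
The improvement over \eqref{eq:old} does not depend on synchronizing at every step. Put $K_\eps=\min\{K,H/\eps\}$ and, for either rule, take
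\[
\bar\eta=\min\Big\{K_\eps\kappa,\ \frac1{\muavg(w+d/J)}\Big\},\qquad\tau=\Big\lfloor\frac1{2K_\eps\bar\eta}\Big\rfloor\ge1.
\]
Since $\eta\le\bar\eta$, condition \eqref{eq:period} holds, and the right side of \eqref{eq:T} is at most $14J/(\bar\eta\muavg)$. This gives \eqref{eq:new}, with $K_\eps$ in place of $K$ in the first term, using $\tO(HK_\eps/\muavg)$ rounds. The conditions of \citet{woo} lead to $\tO(H\max\{H,K\}/\muavg)$ rounds. Up to logarithms, this tuning is therefore never worse than theirs in either cost, and it attains \eqref{eq:new} when $K\le H/\eps$.

\subsection{Matching lower bounds}

A \emph{count-based scheme} is any algorithm of the form \eqref{eq:local}--\eqref{eq:avg} with the following freedom. The synchronization times form an arbitrary deterministic set that contains $T$. The learning rate $\eta_t^k(z)\in[0,1]$ and the weight $\alpha_t^k(z)$ are arbitrary functions of $t$, $k$, $z$ and the \emph{visit record} of $z$, which lists who visited $z$ and when. These functions may be tailored to the instance. The class contains both algorithms above, under every learning rate schedule.

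\begin{theorem}[Lower bounds for count-based schemes]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $K\ge2$, $H\ge2$ and $0<\eps\le cH$. Say that a scheme succeeds if $\E\|Q_T-Q^\star\|_\infty\le\eps$. Let $q>0$, and let $m\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $q\le1/(2H)$, there is an instance with five states, three actions, $\tmix\le15$ and $q/24\le\muavg\le q$ on which a count-based scheme started at $Q_0\equiv H$ succeeds only if
\[
T\ge c\Big(\frac{H^4}{K\muavg\eps^2}+H\Big).
\]
If its averaging weights are all $1/K$, it also needs $T\ge cH/\muavg$.
\item[(b)] Let $\ell=2\lceil\log_2(Hm/(Kq))\rceil$. If $q\max\{K,\ell\}\le1/4$, there is an instance with $\tmix\le18m$ and $q/4\le\muavg\le q$ on which a count-based scheme started at $Q_0\equiv0$ succeeds only if
\[
T\ge\frac{c\,Hm}{K\muavg\ell^2}.
\]
\item[(c)] If $q\le1/(4m)$, there is an instance with $\tmix\le m$ and $q/2\le\muavg\le q$ on which a count-based scheme started at $Q_0\equiv0$ succeeds only if $T>m$.
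\end{enumerate}
\end{theorem}

\paragraph{Tightness.}
The error never exceeds $H$, so Theorem~\ref{thm:async} with $\delta=\eps/H$ gives expected error at most $2\eps$. Part (a) therefore matches the upper bounds of both algorithms up to logarithms. Some restriction like $q\lesssim1/H$ is needed there, because Theorem~\ref{thm:async} gives a better rate when $\tmix/\muavg$ is much smaller than $H$. Parts (b) and (c) account for the two mixing terms. Part (b) also shows that the horizon-free burn-in of \citet{peng} does not extend to collective coverage, even with two agents.

\section{Analysis outline}

\subsection{Basic facts}

Both sampling protocols are cases of the following \emph{adaptive sampling model}. There is a filtration $(\cF_t)$, and each set $\cZ_t^k$ is $\cF_{t-1}$-measurable and possibly empty. The states $s_t^k(z)$, for $k\in[K]$ and $z\in\cZ_t^k$, are $\cF_t$-measurable. Given $\cF_{t-1}$, they are independent with laws $P_z$. We prove the upper bounds in this generality.

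\begin{theorem}[Convergence in terms of visit counts]\label{thm:path}
Consider either averaging rule under adaptive sampling. Let $0\le Q_0\le H$ and $\bar\eta\le K\kappa$, and assume \eqref{eq:period}. With probability at least $1-\delta/2$, the following implication holds. If there are multiples $0=T_0<T_1<\dots<T_J\le T$ of $\tau$ such that, in each $(T_{j-1},T_j]$, every pair is sampled at least $3K/\bar\eta$ times by the agents together, then $\|Q_T-Q^\star\|_\infty\le\eps$.
\end{theorem}

All iterates lie in $[0,H]$, by induction. Index the samples of a pair $z$ by $i$, and let $t_i$, $k_i$ and $s_i$ be the iteration, agent and next state of sample $i$. Unrolling \eqref{eq:local} and \eqref{eq:avg} gives
\begin{equation}\label{eq:unroll}
Q_t^k(z)=\omega_0Q_0(z)+\sum_{i:\,t_i\le t}\omega_i\big(r(z)+\gamma V_{t_i-1}^{k_i}(s_i)\big).
\end{equation}
The weights depend on $(t,k,z)$. They are random and nonnegative, and together with $\omega_0$ they sum to one.

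\subsection{Proof of Theorem~\ref{thm:path}}

The three lemmas used below are proved in Appendix~\ref{app:upper}.

\paragraph{Step 1: error decomposition.}
We compare the iterates with two deterministic perturbations of $Q^\star$. Put
\[
\theta=\frac{\eps}{8HB}\le\frac1{8B},\qquad\bar Q=Q^\star-\min_sV^\star(s),\qquad\bar V=V^\star-\min_sV^\star(s),\qquad v_z=\gamma\Var_z(V^\star),
\]
and define the envelopes $Q^\pm=Q^\star\mp\theta\bar Q^2$ and $V^\pm=V^\star\mp\theta\bar V^2$, with entrywise squares. Their curvature creates a negative drift proportional to the variance.

\begin{lemma}\label{lem:env}
For each sign, $V^\pm(s)=\max_aQ^\pm(s,a)$, $\spn(V^\pm)\le2B$, $\Var_z(V^\pm)\le4\Var_z(V^\star)$, and
\[
\pm\big(r(z)+\gamma P_zV^\pm-Q^\pm(z)\big)\le\theta(3B-v_z).
\]
\end{lemma}

We will bound
\[
\Delta_t=\max_{\pm,k,z}\ \pm\big(Q_t^k(z)-Q^\pm(z)\big)=\max_{k,z}\big\{|Q_t^k(z)-Q^\star(z)|+\theta\bar Q(z)^2\big\},
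\]
which dominates the error of every local table. Fix a sign and let $\xi_i=\pm\gamma(V^\pm(s_i)-P_zV^\pm)$. By \eqref{eq:unroll}, $\pm(Q_t^k(z)-Q^\pm(z))=E^1+E^2+E^3+E^4$, where
\begin{align*}
E^1&=\pm\omega_0\big(Q_0(z)-Q^\pm(z)\big),&E^2&=\sum_i\omega_i\xi_i,\\
E^3&=\pm(1-\omega_0)\big(r(z)+\gamma P_zV^\pm-Q^\pm(z)\big),&E^4&=\pm\gamma\sum_i\omega_i\big(V_{t_i-1}^{k_i}-V^\pm\big)(s_i).
\end{align*}

\paragraph{Step 2: bounding the error terms.}
The weights in $E^2$ depend on later samples, so $E^2$ is not a martingale. They are nearly monotone in time, however, and summation by parts reduces $E^2$ to unweighted sums.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta/2$, $E^2\le\theta(v_z+B)$ for both signs and all $t\le T$, $k$ and $z$.
\end{lemma}

We work on this event. Since $|\bar Q|\le B$ (see the proof of Lemma~\ref{lem:env}), we have $E^1\le\omega_0(H+\theta B^2)$. Lemma~\ref{lem:env} gives $E^3\le(1-\omega_0)\theta(3B-v_z)$ and $E^4\le\gamma\sum_i\omega_i\Delta_{t_i-1}$. The variance terms in $E^2+E^3$ cancel, except for $\omega_0\theta v_z$. As $\theta v_z\le\theta B^2\le H/8$ and $4\theta B=(1-\gamma)\eps/2$, we obtain
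\[
\pm\big(Q_t^k(z)-Q^\pm(z)\big)\le2H\omega_0+(1-\gamma)\frac\eps2+\gamma\sum_i\omega_i\Delta_{t_i-1}.
\]
Hence $G_t=\max\{0,\Delta_t-\eps/2\}/(2H)$ satisfies
\begin{equation}\label{eq:rec}
G_t\le\max_{k,z}\Big\{\omega_0+\gamma\sum_i\omega_iG_{t_i-1}\Big\}.
\end{equation}

\paragraph{Step 3: solving the recursion.}
Suppose that times $T_j$ as in the theorem exist.

\begin{lemma}\label{lem:forget}
If $t\ge T_j$ and $1\le l\le j$, then $\omega_0+\sum_{i:\,t_i\le T_{j-l}}\omega_i\le4^{-l}$.
\end{lemma}

Let $\beta=(1+\gamma)/2$. We claim that $G_t\le\beta^j$ for all $T_j\le t\le T$. For $j=0$, this follows from \eqref{eq:rec} by induction on $t$. Let $j\ge1$, assume the claim for smaller indices, and take $t\ge T_j$.

Put $x_l=\gamma\beta^{j-l-1}$ for $0\le l<j$, and $x_j=1$. A sample with $t_i>T_{j-l-1}$ has $\gamma G_{t_i-1}\le x_l$. Also $0\le x_l-x_{l-1}\le(1-\gamma)\beta^{j-l}$ for $1\le l\le j$. Summation by parts in \eqref{eq:rec}, Lemma~\ref{lem:forget} and $\beta\ge1/2$ give
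\[
G_t\le x_0+\sum_{l=1}^j(x_l-x_{l-1})4^{-l}\le\beta^{j-1}\Big(\gamma+(1-\gamma)\sum_{l\ge1}2^{l-1}4^{-l}\Big)=\beta^j.
\]
This proves the claim. Finally, $\|Q_T-Q^\star\|_\infty\le\Delta_T\le\eps/2+2He^{-J/(2H)}\le\eps$. \qed

\subsection{Proofs of Theorems~\ref{thm:sync} and~\ref{thm:async}}

Under synchronous sampling, each pair receives $K$ samples per iteration. Theorem~\ref{thm:sync} follows by taking $T_j=j\tau\lceil3/(\eta\tau)\rceil$ in Theorem~\ref{thm:path}. For asynchronous sampling we use the next lemma, also proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta/2$, every pair is sampled at least $K\muavg w/4$ times in every $w$ consecutive iterations in $(d,T]$. Moreover, $\spn(V^\star)\le2d/\muavg$.
\end{lemma}

Let $p$ be the least multiple of $\tau$ that is at least $12/(\bar\eta\muavg)+w$. Any $p$ consecutive iterations in $(d,T]$ contain disjoint windows of length $w$ whose total length is at least $12/(\bar\eta\muavg)$. On the event of Lemma~\ref{lem:cover}, they contain at least $3K/\bar\eta$ samples of each pair.

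By \eqref{eq:T}, $T-Jp\ge d$. So $T_0=0$ and $T_j=T-(J-j)p$ for $j\ge1$ meet the requirement of Theorem~\ref{thm:path}, and a union bound proves the first assertion of Theorem~\ref{thm:async}. Substituting \eqref{eq:params} and \eqref{eq:dw} gives the two sample sizes. The last assertion is the span bound of Lemma~\ref{lem:cover}. \qed

\subsection{Proof outline of Theorem~\ref{thm:lower}}

The full proof is in Appendix~\ref{app:lower}. The instance for part (a) has two tied actions whose targets have variance of order $H$. If an estimate effectively remembers $n$ samples, the maximum over the two actions is biased by about $\min\{1,\sqrt{H/n}\}$. Forgetting the initialization takes $H$ successive Bellman steps. With $N$ relevant samples in total, this forces $n\lesssim N/H$ on average, and the accumulated bias is of order $\min\{H,H^2/\sqrt N\}$. A potential function makes this trade-off rigorous for arbitrary weights.

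In part (b), the optimal policy travels around a ring whose links are explored by two groups of agents in rare, long bursts. Value cannot cross an unoccupied link, so about $H$ separate bursts are needed.

\section{Discussions}

We have determined the worst-case sample complexity of federated Q-learning under collective coverage, up to logarithms, in the parameter ranges of Theorem~\ref{thm:lower}. Equal and importance averaging have the same leading term. The advantage of importance averaging is that it keeps benefiting from additional agents after equal averaging has stopped. Several questions are not settled here.

\begin{itemize}
\item \emph{Small span.} The instance in Theorem~\ref{thm:lower}(a) has span of order $H$. We do not prove that $H^3B$ is tight when $B$ is much smaller than $H$.
\item \emph{Very many agents.} For $K>H/\eps$, our best sample size uses $\tau=1$. We do not know how much of it survives local steps.
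\item \emph{Delayed messages.} Theorem~\ref{thm:path} allows agents to sample at different speeds, but the averaging steps are still simultaneous.
\end{itemize}

\appendix

\section{Preliminaries}

We use two standard facts about finite Markov chains \citep[Chapter~4]{levin}. First, after at least $j\tmix$ steps, the total variation distance to stationarity is at most $2^{-j}$ from every start. Second (Doeblin's bound), suppose that every row of the $n$-step kernel dominates $\zeta\nu$, for some $\zeta>0$ and one distribution $\nu$. Then the stationary distribution is unique, and the distance to it after $jn$ steps is at most $(1-\zeta)^j$.

We also use the inequality of \citet{harris}: if $f$ and $g$ are coordinatewise nondecreasing functions of finitely many independent signs, then $\E[fg]\ge\E[f]\,\E[g]$.

\section{Proofs for the upper bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:env}}

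We have $0\le\bar V\le B$ and $\bar Q(z)=r'(z)+\gamma P_z\bar V$, where $r'(z)=r(z)-(1-\gamma)\min_sV^\star(s)\in[-1,1]$. Since also $\bar Q(s,a)\le\bar V(s)$, it follows that $-1\le\bar Q\le B$. On $[-B,B]$, the maps $x\mapsto x\mp\theta x^2$ are increasing and $2$-Lipschitz. This gives the first three claims.

Next, $\bar Q(z)^2\le1+2B+\gamma^2(P_z\bar V)^2\le3B+\gamma(P_z\bar V)^2$. By the Bellman equation,
\[
\pm\big(r(z)+\gamma P_zV^\pm-Q^\pm(z)\big)=\theta\big(\bar Q(z)^2-\gamma P_z(\bar V^2)\big)=\theta\big(\bar Q(z)^2-\gamma(P_z\bar V)^2-v_z\big)\le\theta(3B-v_z).
\]
This is the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

We will use the identities $\kappa=\theta^2B/(512L)$ and $H\kappa/\eps=\theta/(4096L)$.

\paragraph{Step 1: unweighted sums.}
Fix a sign, a pair $z$, an interval of iterations, a set of agents, and $0<\rho\le1/(2B)$. Let $\Xi$ be the sum of $\xi_i$ over the samples of $z$ taken by these agents in this interval, and let $N$ be their number.

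By Lemma~\ref{lem:env}, each $\xi_i$ is conditionally centered, is bounded by $2B$, and has conditional variance at most $4v_z$. Since $e^x\le1+x+x^2$ for $|x|\le1$, its conditional moment generating function at $\rho$ and at $-\rho$ is at most $e^{4\rho^2v_z}$. The sets $\cZ_t^k$ are predictable, so successive conditioning gives $\E\exp(\rho\Xi-4\rho^2v_zN)\le1$, and likewise for $-\Xi$. Hence
\[
|\Xi|\le4\rho v_zN+L/\rho\qquad\text{with probability at least }1-2e^{-L}.
\]
For the set of all agents, take $\rho=\theta/16$. This gives
\begin{equation}\label{eq:pooled}
|\Xi|\le\theta v_zN/4+16L/\theta.
\end{equation}
If $\tau\ge2$, then for each single agent take $\rho=10\eta L/(\theta B)$, which is at most $1/(2B)$ by \eqref{eq:period}. On an interval inside one round we have $\eta^2N\le\eta^2\tau\le\kappa$, so
\begin{equation}\label{eq:single}
\eta|\Xi|\le\frac{40\kappa L}{\theta B}v_z+\frac{\theta B}{10}\le\frac{\theta(v_z+B)}{10}.
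\end{equation}
There are two signs, $|\cS||\cA|$ pairs, at most $T^2$ intervals and at most $2K$ sets of agents. So all these inequalities hold together with probability at least $1-\delta/2$. The rest of the proof is deterministic.

\paragraph{Step 2: the form of the weights.}
Fix $(t,k,z)$ and omit $z$ from the counts. Let $h=\lfloor t/\tau\rfloor$ and $N_l=\sum_{k'}n_l^{k'}$. Round $l$ retains the fraction
\[
\lambda_l=\sum_{k'}\alpha_{l\tau}^{k'}(z)(1-\eta)^{n_l^{k'}}\le1
\]
of the previous global entry, with the convention $0^0=1$. For importance averaging, $\alpha_{l\tau}^{k'}(z)=\lambda_l(1-\eta)^{-n_l^{k'}}/K$.

Let $n$ be the number of samples of $z$ that agent $k$ takes in $(h\tau,t]$. The $j$th of them has weight $\eta(1-\eta)^{n-j}$ in \eqref{eq:unroll}. Samples of other agents in $(h\tau,t]$ have weight zero. If $i$ is the $j$th sample of agent $k'$ in a round $l\le h$, then $\omega_i=b_lc_i$, where
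\begin{align*}
\text{equal averaging:}&\quad b_l=\frac{\bar\eta}K(1-\eta)^n\prod_{l'=l+1}^h\lambda_{l'},&c_i&=(1-\eta)^{n_l^{k'}-j},\\
\text{importance averaging:}&\quad b_l=\frac{\bar\eta}K(1-\eta)^n\prod_{l'=l}^h\lambda_{l'},&c_i&=(1-\eta)^{1-j}.
\end{align*}
Put $b_0=0$. In both cases, $b_0\le b_1\le\dots\le b_h\le\bar\eta/K\le\kappa$.

If $\tau=1$, then $n=0$ and every $c_i=1$. Otherwise $\eta\tau\le1/2$, and Bernoulli's inequality gives $c_i\ge1/2$ and $|c_i-1|\le2\eta n_l^{k'}$. Since the weights sum to at most one, in all cases
\begin{equation}\label{eq:mass}
\sum_{l\le h}b_lN_l\le2.
\end{equation}

\paragraph{Step 3: summation by parts.}
Let $\Xi_l$ be the sum of $\xi_i$ over all samples of $z$ in round $l$. By \eqref{eq:pooled} and \eqref{eq:mass},
\[
\sum_{l\le h}b_l\Xi_l=\sum_{l\le h}(b_l-b_{l-1})\sum_{l'=l}^h\Xi_{l'}\le\frac{\theta v_z}4\sum_{l\le h}b_lN_l+\frac{16L\kappa}\theta\le\frac{\theta(v_z+B)}2.
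\]
This completes the proof when $\tau=1$. Let $\tau\ge2$.

A nonnegative monotone sequence bounded by $M$ is a nonnegative combination, of total mass at most $M$, of indicators of prefixes or of suffixes. For one agent $k'$ and one round $l$, the sequence $c_i-1$ is monotone and has constant sign. So \eqref{eq:single} gives
\[
\Big|\sum_i(c_i-1)\xi_i\Big|\le2n_l^{k'}\,\frac{\theta(v_z+B)}{10},
\]
where the sum runs over that agent's samples in that round. Multiplying by $b_l$, summing over $k'$ and $l$, and using \eqref{eq:mass} bounds all these corrections by $4\theta(v_z+B)/10$.

The weights in the unfinished round are monotone and at most $\eta$, so that round contributes at most $\theta(v_z+B)/10$. The three contributions add up to at most $\theta(v_z+B)$. \qed

\subsection{Proof of Lemma~\ref{lem:forget}}

In the notation of Appendix~\ref{app:noise}, the weight to be bounded is $(1-\eta)^n$ times the product of $\lambda_{l'}$ over the rounds in $(T_{j-l},h\tau]$. This range contains $l$ of the blocks $(T_{j'-1},T_{j'}]$. It suffices to show that the product over one block is at most $1/4$.

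For equal averaging, $\eta(\tau-1)\le1$ implies $(1-\eta)^u\le1-\eta u+\binom u2\eta^2\le1-\eta u/2$ for integers $0\le u\le\tau$. Hence $\lambda_{l'}\le\exp(-\eta N_{l'}/(2K))$, and the product over a block is at most $e^{-3/2}<1/4$.

For importance averaging,
\[
\lambda_{l'}=\frac K{\sum_{k'}(1+\bar\eta)^{n_{l'}^{k'}}}\le\frac1{1+\bar\eta N_{l'}/K},
\]
so the product over a block is at most $(1+\bar\eta\sum_{l'}N_{l'}/K)^{-1}\le1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Fix $z$, and let $X_t$ be the number of agents that sample $z$ in iteration $t>d$. Condition on all state-action pairs up to time $t-1-d$. The agents' pairs at time $t-1$ are then independent, and agent $k$ is at $z$ with probability at least $\mu^k(z)-\muavg/2$. These probabilities sum to at least $K\muavg/2$. So the conditional expectation of $2^{-X_t}$ is at most $e^{-K\muavg/4}$.

Let $n=\lceil16L/(K\muavg)\rceil$. Successive conditioning and Markov's inequality give
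\[
\mathbb P\Big(\sum_{j=0}^{n-1}X_{t+jd}\le\frac{nK\muavg}4\Big)\le\exp\Big(-(1-\log2)\frac{nK\muavg}4\Big)\le e^{-L}.
\]
Take a union bound over $z$ and $t$. If $K\muavg\ge16L$, then $n=w=1$ and the first claim follows. Otherwise a window of length $w=dn$ is a disjoint union of $d$ such progressions, and the claim follows again.

For the span, let $s^*$ maximize $V^\star$. Some agent has stationary probability at least $\muavg$ at $s^*$. Under its policy, from any start, the state after $d$ steps is $s^*$ with probability at least $\muavg/2$. So the hitting time $\sigma$ of $s^*$ has mean at most $2d/\muavg$. Following this policy until $\sigma$, and acting optimally afterwards, shows that $V^\star(s)\ge\E[\gamma^\sigma]V^\star(s^*)\ge V^\star(s^*)-\E\sigma$ for every $s$. \qed

\section{Proofs for the lower bounds}\label{app:lower}

In parts (a) and (b), the agents are divided into types $1$ and $2$, with at least $K/3$ agents of each type. All agents start at a hub state $\so$.

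\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\paragraph{Step 1: the instance.}
The states are $\so,x_1,x_2,\sg,\sbad$ and the actions are $+,-,0$. Rewards and transitions are listed below. Any remaining probability is assigned to staying in place.
\begin{center}
\begin{tabular}{cccl}
\toprule
state & action & reward & next state\\
\midrule
$x_j$ & $\pm$ & $1/2$ & $x_{3-j}$ with probability $\gamma$; $\sg$ and $\sbad$ each with probability $1/(2H)$\\
$x_j$ & $0$ & $0$ & $\so$ with probability $1/3$\\
$\sg$ & $\pm$ & $3/4$ & $\sg$\\
$\sbad$ & $\pm$ & $1/4$ & $\sbad$\\
$\sg,\sbad$ & $0$ & $0$ & $\so$\\
$\so$ & $+$ & $0$ & $x_1$ with probability $q$\\
$\so$ & $-$ & $0$ & $x_2$ with probability $q$\\
$\so$ & $0$ & $0$ & $\sg$ and $\sbad$ each with probability $q/2$\\
\bottomrule
\end{tabular}
\end{center}
The Bellman equation is solved by $V^\star(\sg)=3H/4$, $V^\star(\sbad)=H/4$, $V^\star(x_j)=Q^\star(x_j,\pm)=H/2$, and
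\[
V^\star(\so)=\frac{\gamma qH/2}{1-\gamma+\gamma q}\le\frac{qH^2}2\le\frac H4.
\]
An agent of type $j$ behaves as follows. At $\so$ it chooses uniformly between $0$ and the action leading to $x_j$. At $x_j$ it chooses uniformly between $+$ and $-$. At $x_{3-j}$ it plays $0$. At $\sg$ and $\sbad$ it chooses uniformly among all three actions.

From any initial pair, its state at time $2$ differs from $x_j$ with probability at least $3/4$. So its state at time $3$ is $\so$ with probability at least $1/4$, and Doeblin's bound gives $\tmix\le15$. Relative to that of $\so$, the stationary probabilities of $x_j$, of $x_{3-j}$, and of each of $\sg$ and $\sbad$ are $q/2$, $3\gamma q/2$ and $3q(1+1/H)/4$. Thus $\so$ has probability $1/(1+7q/2)\ge1/2$, and every pair has probability at least $q/8$ under some type. It follows that $q/24\le\muavg\le q$.

Call the four pairs $(x_j,\pm)$, and their samples, \emph{live}. From each of $x_{3-j}$, $\sg$ and $\sbad$, a type-$j$ agent returns to $\so$ with probability $1/3$ per step and otherwise stays. Its later live visits therefore do not depend on which of these states it entered. Consequently, given the visit records of the live pairs, the next states of the live samples are independent and have their original laws.

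We condition on these records through Step 4. All learning rates and weights of live pairs are then constants.

\paragraph{Step 2: a lower comparison process.}
By induction, $Q_t^k(\sg,\pm)\ge3H/4$ and $Q_t^k(\sbad,\pm)\ge H/4$ at all times. Number the intervals between synchronizations as rounds $1,\dots,R$. After round $h$, the global entry of a live pair $z$ is a convex combination of its previous value and the targets of its samples in that round. Denote the coefficients by $\lambda_h(z)$ and $\omega_i$, respectively.

Represent the outcome of a live sample by independent variables $e_i\sim\mathrm{Bernoulli}(1/H)$ and a uniform sign $\sigma_i$. The next state is the other $x$-state if $e_i=0$. If $e_i=1$, it is $\sg$ for $\sigma_i=1$ and $\sbad$ for $\sigma_i=-1$. For $z=(x_j,a)$ with $a\in\{+,-\}$, define $D_0(z)=H/2$ and
\begin{equation}\label{eq:D}
D_h(z)=\lambda_h(z)D_{h-1}(z)+\gamma\sum_i\omega_i\Big((1-e_i)M_{h-1}(x_{3-j})+e_i\sigma_i\frac H4\Big),\qquad M_h(x)=\max_{a\in\{+,-\}}D_h(x,a),
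\end{equation}
where the sum runs over the samples of $z$ in round $h$.

A live target minus $H/2$ equals $\gamma(V(s')-H/2)$, where $V$ is the agent's local value function. Only type-$j$ agents sample $(x_j,\pm)$, and they never update $(x_{3-j},\pm)$. Their local value at $x_{3-j}$ is thus at least the larger of the two global live entries there at the start of the round. By induction, $D_h(z)$ is at most the global entry minus $H/2$ after round $h$. In particular,
\begin{equation}\label{eq:compare}
\|Q_T-Q^\star\|_\infty\ge M_R(x_1).
\end{equation}

Fix $h\ge1$ and $x\in\{x_1,x_2\}$, and let $x'$ be the other state. Put
\[
\Lambda_l^a=\prod_{l'=l+1}^h\lambda_{l'}(x,a),\qquad\Lambda_l=\frac{\Lambda_l^++\Lambda_l^-}2,\qquad\Gamma=D_h(x,+)-D_h(x,-).
\]
These products are nondecreasing in $l$ and equal one at $l=h$. A maximum of two numbers is their mean plus half their distance. So, with $\bar M_l=\E M_l$, unrolling \eqref{eq:D} gives
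\begin{equation}\label{eq:mean}
\bar M_h(x)=\Lambda_0\frac H2+\sum_{l=1}^h(\Lambda_l-\Lambda_{l-1})\gamma^2\bar M_{l-1}(x')+\frac12\E|\Gamma|.
\end{equation}
In particular, all $\bar M_h$ are nonnegative.

\paragraph{Step 3: the bias of one maximum.}
Let $N_l$ be the number of live samples in the first $l$ rounds. Let $h_0$ be the least $l\ge0$ with $\min_a\Lambda_l^a\ge3/4$. Suppose that $h_0\ge1$, and put $n=N_h-N_{h_0-1}$. We claim that
\begin{equation}\label{eq:anti}
\E|\Gamma|\ge\frac1{64\sqrt{1+3n/H}}.
\end{equation}
Without loss of generality, $\Lambda_{h_0-1}^+<3/4$. Let $I$ be the set of samples of $(x,+)$ in rounds $h_0,\dots,h$. Then $|I|\le n$, and
\[
\sum_{i\in I}\omega_i=\sum_{l=h_0}^h\big(1-\lambda_l(x,+)\big)\ge1-\Lambda_{h_0-1}^+>\frac14.
\]
Take $i\in I$, in round $l$, and change $\sigma_i$ from $-1$ to $1$. This raises $D_l(x,+)$ by $u_i=\gamma H\omega_ie_i/2$ and leaves the other entries of $D_l$ unchanged. The recursion \eqref{eq:D} is monotone and nonexpansive in $\ell_\infty$, so every later entry rises by an amount in $[0,u_i]$. Hence $D_h(x,+)$ rises by at least $\Lambda_l^+u_i\ge3u_i/4$, while $D_h(x,-)$ rises by at most $(1-\Lambda_l^-)u_i\le u_i/4$. So $\Gamma$ rises by at least $u_i/2$.

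Let $Y=\frac{\gamma H}8\sum_{i\in I}\omega_ie_i\sigma_i$. We have shown that $\Gamma-Y$ is nondecreasing in $(\sigma_i)_{i\in I}$. So is $\operatorname{sgn}Y$, where $\operatorname{sgn}0=0$, and this variable has mean zero over these signs. Harris's inequality, applied conditionally on all other variables, gives
\[
\E|\Gamma|\ge\E[\Gamma\operatorname{sgn}Y]\ge\E|Y|.
\]
The quantity $\E|Y|$ is a convex symmetric function of $(\omega_i)_{i\in I}$, so it does not increase when these weights are replaced by their mean. Thus $\E|Y|\ge\gamma H\,\E|S|/(32|I|)$, where $S=\sum_{i\in I}e_i\sigma_i$. With $y=|I|/H$, we have $\E S^2=y$ and $\E S^4\le y+3y^2$. H\"older's inequality gives
\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac y{\sqrt{1+3y}}.
\]
Since $\gamma\ge1/2$, this proves \eqref{eq:anti}.

\paragraph{Step 4: accumulating the bias.}
Put $\bar N=KqT$ and $A=H/\big(256\sqrt{1+18\bar N/H^2}\big)$. We prove by induction on $h$ that, for both states $x$,
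\begin{equation}\label{eq:potential}
\bar M_h(x)\ge A\Big(1-\frac{N_h}{2\bar N}\Big).
\end{equation}
This is clear for $h=0$. If $h\ge1$ and $h_0=0$, then \eqref{eq:mean} gives $\bar M_h(x)\ge3H/8\ge A$.

Suppose that $h_0\ge1$. The induction hypothesis and $1-\gamma^2\le2/H$ give
\[
\gamma^2\bar M_{l-1}(x')\ge A\Big(1-\frac{N_{l-1}}{2\bar N}\Big)-\frac{2A}H.
\]
We have $N_{l-1}\le N_h$ for all $l\le h$, and $N_{l-1}\le N_h-n$ for $l\le h_0$. In \eqref{eq:mean}, the initial term, for which $H/2\ge A$, and the terms with $l\le h_0$ have total weight $\Lambda_{h_0}\ge3/4$. Together with \eqref{eq:anti}, this yields
\[
\bar M_h(x)\ge A\Big(1-\frac{N_h}{2\bar N}\Big)-\frac{2A}H+\frac{3An}{8\bar N}+\frac1{128\sqrt{1+3n/H}}.
\]
If $n\ge6\bar N/H$, the third term exceeds $2A/H$. Otherwise the fourth term is at least $2A/H$, by the definition of $A$. This proves \eqref{eq:potential}.

\paragraph{Step 5: putting things together.}
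Now remove the conditioning. An agent takes a live sample in a given iteration with probability at most $q/2$. So $N_R\le\bar N$ with probability at least $1/2$. By \eqref{eq:compare} and \eqref{eq:potential},
\[
\E\|Q_T-Q^\star\|_\infty\ge\frac A4=\frac H{1024\sqrt{1+18KqT/H^2}}.
\]
For $\eps\le H/2048$, success forces $T\ge c'H^4/(Kq\eps^2)$ with a universal $c'>0$.

For the other two bounds, consider the excess $Q_t^k(\sbad,+)-H/4\in[0,3H/4]$, which starts at $3H/4$. Since $V_t^k(\sbad)\ge Q_t^k(\sbad,+)$, a local update retains at least a fraction $\gamma$ of it. Averaging does not lower its minimum over the agents. So the final error is at least $\frac34H\gamma^T\ge\frac34(H-T)$, and success forces $T\ge H/2$.

A local update also lowers the excess by at most one, and equal averaging preserves its mean over the agents. Each agent enters $\sbad$ with probability at most $q$ per step, and plays $+$ once per stay on average. With equal weights, the expected final excess is therefore at least $3H/4-qT$, and success forces $T\ge H/(2q)$. Since $q\le24\muavg$, part (a) follows. \qed

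\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\paragraph{Step 1: the instance.}
The states are $\so$ and a ring $x_1,\dots,x_\ell$, with indices modulo the even number $\ell$. The actions are $+$ and $-$. At $x_j$, action $+$ has reward $1$ and leads to $x_{j+1}$. Action $-$ has reward $0$, and leads to $\so$ with probability $1/m$ and to $x_{j-1}$ otherwise. Thus $Q^\star(x_j,+)=H$.

At $\so$ the reward is $0$. Action $+$ leads to each odd ring state with probability $q/m$, and action $-$ leads to each even ring state with probability $q/m$. Otherwise the state remains $\so$.

Type $1$ plays $+$ at $\so$ and at odd states, and $-$ at even states. Type $2$ does the opposite. An agent that enters at $x_j$ alternates between the pairs $(x_j,+)$ and $(x_{j+1},-)$, which we call \emph{link $j$}, for $2m$ steps on average. In stationarity it is at $\so$ with probability $1/(1+\ell q)\ge4/5$, and at each ring pair it uses with probability $q/(1+\ell q)$. Hence $q/4\le\muavg\le q$.

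Starting from $\so$, an agent occupies a given link at a given time with probability at most $(q/m)\cdot2m=2q$. It is therefore away from $\so$ with probability at most $\ell q\le1/4$. From any initial pair, it reaches $\so$ by time $1+8m$ with probability at least $3/4$, by Markov's inequality. So it is at $\so$ at that time with probability at least $1/2$, and Doeblin's bound gives $\tmix\le18m$.

\paragraph{Step 2: a likely event.}
Suppose that $T\le Hm/(8Kq\ell^2)$. Occupying all links at once requires $\ell$ distinct agents. The probability that this happens at some time before $T$ is at most $T(2Kq)^\ell\le T2^{-\ell}\le1/4$. The expected number of entries from $\so$ into the ring is at most $KT\ell q/(2m)\le H/(16\ell)$. So with probability at least $1/2$, some link is empty at every time before $T$, and there are at most $H/(4\ell)$ entries. We work on this event.

\paragraph{Step 3: the values grow slowly.}
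Let $M_t=\max\{H/2,\max_{k,z}Q_t^k(z)\}$. Any one iteration raises $M_t$ by at most $1$. Consider a run of iterations $t+1,\dots,t'$ without entries. A link that is empty at time $t$ is not sampled during the run. Relabel the ring cyclically so that it is link $\ell$, and put
\[
U(\so)=M_t,\qquad U(x_j)=M_t+(\ell-j)/2\quad(1\le j\le\ell).
\]
We claim that the inequalities $Q^k(s,a)\le U(s)$, which hold at time $t$, persist through the run. Since $(1-\gamma)U\ge1/2$, for $j<\ell$ we have
\[
1+\gamma U(x_{j+1})\le U(x_j),\qquad\gamma\max\{U(x_j),U(\so)\}\le U(x_{j+1}).
\]
These bound the targets on link $j$. A sample at $\so$ during the run stays at $\so$, so its target is at most $\gamma U(\so)$. Local updates and averaging are convex combinations, and the claim follows.

Thus an iteration with an entry, together with the run that follows it, raises $M_t$ by at most $1+(\ell-1)/2\le\ell$. All tables are zero before the first entry. Hence $M_T\le H/2+H/4$, and the error is at least $H/4$ on our event. For $\eps<H/8$, success therefore forces $T>Hm/(8Kq\ell^2)$. Since $q\le4\muavg$, part (b) follows. \qed

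\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Take states $0,\dots,m$, one action, and reward $1$ everywhere, so that $Q^\star\equiv H$. State $0$ moves to $1$ with probability $q$ and otherwise stays. Every other state $i$ moves to $i+1$ modulo $m+1$. Then $\muavg=q/(1+mq)$.

From any start, the chain is at $0$ after $m$ steps with probability at least $1-mq\ge3/4$, so $\tmix\le m$ by Doeblin's bound. If all agents start at $0$, state $m$ is not updated in the first $m$ iterations. For $T\le m$ the error is therefore $H$. \qed

\end{document}
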